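# Sharp limits of grouping unimodal extreme value models via tail dependence graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape parameter of the generalized Pareto distribution governs the risk of rare events, and its estimation is often stabilized by grouping clusters. Yoshida, Momoki and Kawano (2026) group shapes by a graph fused lasso, joining clusters whose tail dependence coefficient $\chi$ is large. We determine how much such a graph reveals about the shapes when the joint distribution is star unimodal in the tail. Under this condition, $\chi>0$ forces two shapes to be equal unless both are positive. For positive shapes, we prove an explicit lower bound on $1-\chi$ and construct one distribution that attains it for all pairs. We also characterize the positive shapes compatible with a given exponent measure. Hüsler–Reiss dependence admits only equal shapes, and Markov trees give an exact inequality of fused lasso type. For a fixed number of clusters with bounded and separated shapes, we obtain the sharp cut-off above which the graph yields its oracle estimator without a penalty. Without a known separation, two tail dependent clusters obey a dichotomy: either their exponent measure forces equal shapes, or no procedure groups them consistently over all the compatible distributions.

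## 1 INTRODUCTION

Risk assessment often requires quantiles beyond the range of the observations. Extreme value theory supplies them by fitting the generalized Pareto distribution (GPD) to excesses over a threshold (de Haan and Ferreira 2006). The answer depends strongly on the shape parameter, which a single record determines poorly.

When data are observed at many clusters, such as rainfall stations, clusters with a common shape can be analyzed together. Hosking and Wallis (1997) developed this idea as regional frequency analysis. Einmahl et al. (2022) and Daouia et al. (2024) studied pooled estimators under dependence between clusters. Yoshida et al. (2026) let the data choose the groups through a graph fused lasso. Their Theorem 2 gives an oracle property under conditions on the separation of the shapes, the adaptive weights, the tuning parameter and the thresholds. For Japanese rainfall, they joined two sites when the estimated tail dependence coefficient $\chi$ exceeded 0.76, expecting strongly dependent sites to have similar shapes.

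If this expectation were a theorem, the graph would do part of the grouping, and the oracle property would need fewer conditions. In general it is false, because any copula can be combined with any margins. However, strongly dependent variables with different shapes concentrate along a curved ridge, and such a ridge conflicts with unimodality. We therefore assume that, in the tail, the distribution is star unimodal about a point below its upper endpoints. Under this assumption we obtain the following results.

First, tail dependent clusters have exactly the same shape if either shape is nonpositive. For positive shapes, $1-\chi$ has an explicit lower bound, and an example attains it (Theorem 1). Second, the positive shapes compatible with a given exponent measure are described by a convex cone (Theorem 2). On a Markov tree, they satisfy a fused lasso inequality with sharp weights determined by $\chi$ (Theorem 3). Third, for a fixed number of clusters with bounded and separated shapes, we find the exact cut-off above which the graph makes the penalty unnecessary (Theorem 4). Finally, when the exponent measure of a tail dependent pair permits unequal shapes and no separation is known, no method groups the pair consistently over all compatible distributions (Theorem 5).

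The notion of unimodality, and the scale mixture representation behind our example, are due to Olshen and Savage (1970). The closest earlier results relate the geometry of a density to its tail dependence. Hult and Lindskog (2002) treated elliptical distributions, and Balkema and Nolde (2010) treated star-shaped level sets that are exactly or asymptotically homothetic. Cuculescu and Theodorescu (2002) determined the extreme value attractors of star unimodal copulas, whose margins are uniform. Balkema et al. (2010) studied how changing the margins deforms the level sets. To our knowledge, sharp relations between tail dependence and unequal marginal shapes have not been given before.

Section 2 reviews the GPD and tail dependence, and Section 3 describes the grouping problem. The results are stated in Section 4. Section 5 evaluates them in the settings of Yoshida et al. (2026), and Section 6 discusses their scope. The theorems are proved in the Appendix.

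## 2 GENERALIZED PARETO DISTRIBUTION AND TAIL DEPENDENCE

Let $\mathbf X=(X_1,\ldots,X_J)$ have margins $F_j$, survival functions $\bar F_j=1-F_j$ and upper endpoints $x_j^*$. We write $F_j\in\mathcal D(G_{\gamma_j})$ if there is a positive function $\xi_j$ such that

$$
\lim_{w\uparrow x_j^*}\frac{\bar F_j(w+\xi_j(w)x)}{\bar F_j(w)}=(1+\gamma_jx)_+^{-1/\gamma_j},\qquad x>0 .
$$

The limit is the survival function of the GPD with shape $\gamma_j$, read as $e^{-x}$ when $\gamma_j=0$.

Let $w_j(p)$ be the $(1-p)$-quantile of $F_j$, and put

$$
\chi_{j,k}(p)=p^{-1}P\{X_j>w_j(p),\,X_k>w_k(p)\}.
$$

Its limit $\chi_{j,k}$ as $p\to0$, when it exists, is the tail dependence coefficient.

An exponent measure is a measure $\Lambda$ on $[0,\infty)^J\setminus\{\mathbf 0\}$ with $\Lambda(tA)=t^{-1}\Lambda(A)$ for $t>0$ and $\Lambda(y_j>1)=1$ for every $j$. We say that $\mathbf X$ has exponent measure $\Lambda$ if

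$$
\lim_{p\to0}p^{-1}P\{X_j>w_j(p/y_j)\text{ for some }j\}=\Lambda([\mathbf 0,\mathbf y]^c),\qquad \mathbf y\in(0,\infty)^J. \tag{1}
$$

In that case $\chi_{j,k}=\Lambda(y_j>1,y_k>1)$.

## 3 GROUPING METHOD

### 3.1 Clustered data

We observe $n$ independent copies of $\mathbf X$, with $J$ fixed. Let $n_0\to\infty$ and $n_0/n\to0$. Let $n_0\hat\chi_{j,k}$ be the number of observations that are among the $n_0$ largest in both cluster $j$ and cluster $k$. For a cut-off $c^*\in(0,1)$, the tail dependence graph $\hat G$ joins $j$ and $k$ when $\hat\chi_{j,k}>c^*$.

### 3.2 Graph fused lasso penalization

Given a graph $G=(V,E)$ on the clusters, Yoshida et al. (2026) minimize

$$
\ell(\boldsymbol\gamma,\boldsymbol\sigma)+\lambda\sum_{(j,k)\in E}v_{j,k}|\gamma_j-\gamma_k| ,
$$

where $\ell$ is the sum of the marginal negative GPD log-likelihoods and $\boldsymbol\sigma$ contains the scales. Call an edge *misspecified* if its two clusters have different shapes. The weights $v_{j,k}$ are computed from pilot estimates so as to remove these edges.

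Their oracle estimator deletes the misspecified edges and fits one shape on each remaining connected component. If no edge is misspecified, it can therefore be computed directly, without pilot estimates, weights or $\lambda$.

## 4 ASYMPTOTIC THEORY

### 4.1 General conditions

Fix $d>0$. We use two conditions.

**(A1)** For every $j$, $F_j\in\mathcal D(G_{\gamma_j})$ with $\gamma_j>-1$.

**(A2)** There are $\mathbf m\in\mathbb R^J$ and $\mathbf u\in(0,\infty)^J$, with $m_j+u_j<x_j^*$ for every $j$, such that

$$
P(\mathbf X-\mathbf m\in tA)\le t^d\,P(\mathbf X-\mathbf m\in A) \tag{2}
$$

for all $t\ge1$ and all Borel sets $A\subset D=\{\mathbf x: x_j>u_j\text{ for some }j\}$.

Condition (A2) is the $d$-unimodality of Olshen and Savage (1970), required only where some cluster is extreme. We call it star unimodality in the tail. It holds with $d=J$ if $\mathbf X$ has a density that is nonincreasing along the rays from a mode $\mathbf m$ with all $m_j<x_j^*$. Subject to this restriction on the mode, it covers log-concave densities, elliptical densities with decreasing generator, and products of unimodal densities.

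For $J=2$, the restriction follows from the assumption $\gamma_j>-1/2$ of Yoshida et al. (2026). Indeed, $m_j=x_j^*$ would give $P(x_j^*-X_j\le\varepsilon)\ge\varepsilon^2P(x_j^*-X_j\le1)$ for $\varepsilon\le1$, and hence $\gamma_j\le-1/2$.

Condition (A2) is preserved when each $X_j$ is replaced by $\max(X_j,m_j)$, so it allows atoms such as dry days. It also passes to subvectors. A statement about a pair needs (A2) only for that pair, and then $d=2$ is the natural value.

### 4.2 Bounds for a single edge

Write $\gamma^-=\min(\gamma,0)$. For $\gamma_j>0$, put

$$
b_j=d+1/\gamma_j .
$$

For $0<r<1$, define

$$
\psi(r)=1-\max_{0\le y\le1}(y^r-y)=1-(1-r)\,r^{r/(1-r)} .
$$

This function increases continuously and strictly from 0 to 1, and $\psi(1/2)=3/4$. Finally, let

$$
\Psi(\gamma_j,\gamma_k)=
\begin{cases}
1,&\gamma_j=\gamma_k,\\
\psi\{\min(b_j,b_k)/\max(b_j,b_k)\},&\gamma_j\ne\gamma_k\text{ and both are positive},\\
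0,&\text{otherwise}.
\end{cases}
$$

**Theorem 1.** *Under (A1) and (A2), every pair of clusters satisfies*

$$
\limsup_{p\to0}\chi_{j,k}(p)\le\Psi(\gamma_j,\gamma_k) \tag{3}
$$

*and*

$$
\chi_{j,k}(p)\le p^{|\gamma_j^--\gamma_k^-|+o(1)},\qquad p\to0. \tag{4}
$$

*Conversely, for every $\boldsymbol\gamma\in(-1,\infty)^J$, there is a distribution satisfying (A1) and (A2) for which all $\chi_{j,k}$ exist and (3) and (4) are equalities for all pairs.*

Theorem 1 does not require the existence of an exponent measure. By (3), a graph whose edges have $\chi_{j,k}>0$ cannot connect different types of domain of attraction. If one shape in a connected component is nonpositive, the whole component has the same shape.

Inequality (4) is informative under asymptotic independence. If $\chi_{j,k}(p)=p^{1/\eta-1+o(1)}$, where $\eta$ is the coefficient of Ledford and Tawn (1996), then $|\gamma_j^--\gamma_k^-|\le1/\eta-1$.

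For $J=d=2$ and $0<\gamma_1<\gamma_2$, the extremal distribution has density

$$
\frac{2}{\gamma_2-\gamma_1}\left(\frac{x_1}{x_2}\right)^{(1+\gamma_1+\gamma_2)/(\gamma_2-\gamma_1)},
\qquad x_1>0,\quad x_2>\max\big(x_1,x_1^{\gamma_2/\gamma_1}\big). \tag{5}
$$

Its upper level sets are intersections of a convex set with half-planes. Thus (3) remains sharp for positive shapes even among bivariate densities with convex level sets.

### 4.3 Graph fused lasso constraint

The exponent measure restricts the shapes further. Write $t^{\mathbf a}A=\{(t^{a_1}y_1,\ldots,t^{a_J}y_J):\mathbf y\in A\}$, and define

$$
\mathcal C(\Lambda)=\{\mathbf a\in(0,\infty)^J:\ \Lambda(t^{\mathbf a}A)\le\Lambda(A)\text{ for all }t\ge1\text{ and all Borel }A\}.
$$

This is a convex cone containing $\mathbf 1=(1,\ldots,1)$. The same type of monotonicity describes the Lévy measures of operator-selfdecomposable distributions (Jurek and Mason 1993).

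**Theorem 2.** *Let $\Lambda$ be an exponent measure and let $\boldsymbol\gamma\in(0,\infty)^J$. A distribution satisfying (A1) and (A2), with shapes $\boldsymbol\gamma$ and exponent measure $\Lambda$, exists if and only if $\mathbf b\in\mathcal C(\Lambda)$.*

Suppose that $\Lambda$ is carried by $(0,\infty)^J$ and has a continuous density $q$ in the coordinates $z_j=\log y_j$. Then $\mathbf b\in\mathcal C(\Lambda)$ means that $s\mapsto q(\mathbf z+s\mathbf b)$ is nonincreasing for every $\mathbf z$. We give three examples.

*Hüsler–Reiss dependence.* For a pair with the dependence of Hüsler and Reiss (1989), $q(z_1,z_2)=e^{-z_1}\varphi(z_2-z_1)$ with a normal density $\varphi$. If $b_1\ne b_2$, the positive function $q(\mathbf z+s\mathbf b)$ tends to zero as $s\to-\infty$, so it is not nonincreasing. Since $\chi_{1,2}>0$, Theorem 1 covers the nonpositive shapes. Hence, under (A1) and (A2), **a Hüsler–Reiss pair has equal shapes, however weak its dependence**.

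*Logistic dependence.* Here $q(\mathbf z)\propto e^{-\sum_jz_j/\beta}(\sum_je^{-z_j/\beta})^{\beta-J}$ with $0<\beta<1$. The derivative of $\beta\log q$ in the direction $\mathbf b$ is $(J-\beta)\sum_j\omega_jb_j-\sum_jb_j$, where $\omega_j\propto e^{-z_j/\beta}$ ranges over the open simplex. The compatible positive shapes are therefore those with

$$
\sum_{j=1}^J\Big(1-\frac{b_j}{\max_kb_k}\Big)\le\beta .
$$

*Laplace interactions.* Let $G$ be any connected graph with weights $v_{j,k}\ge1$, let $\bar z$ be the mean of the $z_j$, and put

$$
q(\mathbf z)=\exp\Big(-\bar z-\sum_{(j,k)\in E}v_{j,k}|z_j-z_k|\Big).
$$

Each set $\{z_i>0\}$ has finite mass, because $z_i-\bar z\le(1-1/J)\sum_E|z_j-z_k|$. A translation thus turns $q$ into the density of an exponent measure, without changing the cone. The compatible positive shapes are exactly those with

$$
\sum_{(j,k)\in E}v_{j,k}\left|\frac1{\gamma_j}-\frac1{\gamma_k}\right|\le d+\frac1J\sum_{j=1}^J\frac1{\gamma_j}.
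$$

Sufficiency follows from the triangle inequality, and necessity from $q(\mathbf 0)\le q(-\mathbf b)$.

On a tree, such a constraint holds without a parametric model. Root a tree $G$ at cluster 1 and direct its edges away from the root. Following Segers (2020) and Engelke and Hitz (2020), call $\Lambda$ *Markov on $G$* if it is carried by $(0,\infty)^J$ and equals

$$
e^{-z_1}dz_1\otimes\bigotimes_{e\in E}\Phi_e \tag{6}
$$

in the coordinates $z_1$ and $z_k-z_j$, $e=(j\to k)$. Each $\Phi_e$ is a probability measure on $\mathbb R$ with $\int e^x\Phi_e(dx)=1$.

**Theorem 3.** *Let $G$ be a tree, prescribe $\chi_{j,k}\in(0,1)$ on its edges, and define $v_{j,k}>0$ by $\psi\{v_{j,k}/(1+v_{j,k})\}=\chi_{j,k}$. Let $\boldsymbol\gamma\in(0,\infty)^J$. There is a distribution satisfying (A1) and (A2), with shapes $\boldsymbol\gamma$, these edge coefficients and an exponent measure that is Markov on $G$, if and only if*

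$$
\sum_{(j,k)\in E}\big\{v_{j,k}|b_j-b_k|+\max(b_j,b_k)\big\}\le\sum_{j=1}^Jb_j. \tag{7}
$$

*In particular, every such distribution satisfies*

$$
\sum_{(j,k)\in E}v_{j,k}\left|\frac1{\gamma_j}-\frac1{\gamma_k}\right|\le d+\frac1{\gamma_{\max}},\qquad \gamma_{\max}=\max_j\gamma_j. \tag{8}
$$

For example, if all edges have $\chi_{j,k}\ge3/4$, then all $v_{j,k}\ge1$ and

$$
\sum_{(j,k)\in E}|\gamma_j-\gamma_k|\le\gamma_{\max}(1+d\gamma_{\max}).
$$

Here $d$ refers to the whole vector, so $d=J$ for a general star unimodal density. A bound on the total variation is usually an assumption made to justify the fused lasso. In this setting it follows from unimodality and the dependence structure.

### 4.4 Oracle estimator

We now ask when the graph can replace the penalty. For $0<\delta<\gamma^*$, consider the following condition.

**(A3)** All shapes are at most $\gamma^*$, and any two distinct shapes differ by at least $\delta$.

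Put

$$
c_\delta=\Psi(\gamma^*-\delta,\gamma^*)=\psi\left(\frac{d+1/\gamma^*}{d+1/(\gamma^*-\delta)}\right).
$$

**Theorem 4.**

*(i) Assume (A1) and (A2). For any $c^*\in(0,1)$, with probability tending to one, no misspecified edge of $\hat G$ meets a cluster with nonpositive shape.*

*(ii) Assume (A1)–(A3) and $c^*>c_\delta$. With probability tending to one, $\hat G$ has no misspecified edge. Fitting one shape on each component then gives the oracle estimator for $\hat G$.*

*(iii) There are two bivariate distributions satisfying (A1)–(A3), with continuous margins, the same copula and $\chi_{1,2}=c_\delta$, whose shapes are $(\gamma^*-\delta,\gamma^*)$ and $(\gamma^*,\gamma^*)$. Under the first, every $c^*<c_\delta$ produces a misspecified edge with probability tending to one.*

Parts (i) and (ii) need no second-order condition. The two distributions in (iii) give the same distribution of ranks for every $n$. Thus no other rank-based construction of the graph can separate them.

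When no separation is known, even the marginal observations may not suffice. A *grouping rule* for two clusters is any sequence of possibly randomized decisions between $\gamma_1=\gamma_2$ and $\gamma_1\ne\gamma_2$, based on the full sample. It is consistent at a distribution if its error probability there tends to zero.

**Theorem 5.** *Let $J=2$, let $\Lambda$ have $\chi_{1,2}>0$, and let $\mathcal P(\Lambda)$ be the class of distributions with exponent measure $\Lambda$ that satisfy (A1) and (A2).*

*(i) If $\mathcal C(\Lambda)$ contains only multiples of $\mathbf 1$, then $\gamma_1=\gamma_2$ throughout $\mathcal P(\Lambda)$.*

*(ii) Otherwise, no grouping rule is consistent at every member of $\mathcal P(\Lambda)$. This remains true on a subfamily with positive shapes, a common copula, a fixed first margin with an exact Pareto tail, and second margins that are second-order regularly varying with parameter $\rho\le0$.*

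Part (ii) applies to logistic dependence with $\chi_{1,2}$ arbitrarily close to one. For this class, no data-driven choice of thresholds, weights and $\lambda$ makes the graph fused lasso consistently recover the true groups at every distribution.

## 5 APPLICATION

### 5.1 Construction of graph

Take $d=2$ for each pair. The cut-off 0.76 of Yoshida et al. (2026) lies just above $\psi(1/2)=3/4$. If the limiting coefficient of an edge exceeds it, then either the two shapes are equal, or both are positive and the values of $2+1/\gamma$ differ by a factor of less than two. A site with shape 0.1 can thus be joined only to sites with shapes in $(1/22,1/4)$. A site with shape $-0.05$ can be joined only to sites with shape $-0.05$.

Excluding all misspecified edges requires a higher cut-off. The values $\gamma^*=0.3$ and $\delta=0.05$ of their simulation give

$$
c_\delta=\psi(8/9)=1-\tfrac19\left(\tfrac89\right)^8\approx0.957 .
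$$

### 5.2 Variance reduction

A high cut-off limits the gain from grouping. Suppose that $N$ clusters have exponent measure $\Lambda$, a common shape $\gamma>0$ and equally many exceedances. In the orthogonal parameterization of Yoshida et al. (2026), the shape score of an exceedance is

$$
\iota(z)=\frac1{1+\gamma}+\frac z\gamma-\frac{(1+2\gamma)(1-e^{-\gamma z})}{\gamma^2},
$$

where $z$ is the excess transformed to the standard exponential distribution.

The function $\iota$ is orthogonal to $1$ and $e^{-\gamma z}$, and $\iota(z+a)-\iota(z)$ is a linear combination of these two functions. Under $\Lambda$, given $\min(z_j,z_k)>0$, this minimum is standard exponential and independent of $z_j-z_k$. The scores of clusters $j$ and $k$ therefore have correlation $\chi_{j,k}$ in the limit model. Consequently, the sandwich variance of the grouped estimator is the cluster-wise variance divided by $N_{\rm eff}=N^2/\sum_{j,k}\chi_{j,k}$.

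If the clusters are connected by edges with $\chi_{j,k}\ge c$, then

$$
N_{\rm eff}\le\Lambda\big(\max_jy_j>1\big)\le1+(N-1)(1-c).
$$

The first inequality is the Cauchy–Schwarz inequality for $\sum_jI(y_j>1)$. The second is the spanning tree bound of Hunter (1976). At $c=c_\delta\approx0.957$, a group of 100 clusters is worth at most 5.3 independent clusters. The need to correct pooled variances for dependence is known; see Einmahl et al. (2022), Daouia et al. (2024) and the revised version of Yoshida et al. (2026). The bound shows how large this correction becomes at the cut-off of Theorem 4.

## 6 DISCUSSION

We have determined what tail dependence implies about shape parameters under star unimodality in the tail. Its implications are strongest for nonpositive shapes and for Hüsler–Reiss dependence, where it forces equality. For positive shapes in general, it gives sharp inequalities and leaves a real task for the penalty.

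Condition (A2) is a substantive assumption, and copula models with freely chosen margins can violate it. The simulation of Yoshida et al. (2026) is an example. Its neighboring clusters have a Gaussian copula with correlation 0.999, so $1/\eta-1\approx0.0005$, while some neighboring negative shapes differ by 0.05. By (4), it violates (A2) for every $d$.

Our bounds concern limits as $p\to0$. An estimate at $p=0.02$, as in the rainfall analysis, supports the conclusions of Section 5.1 only if it is close to the limit. At a fixed level, the relevant statement is inequality (A.1) below.

Two questions remain open. The proof of Theorem 5 uses a margin with $\rho=0$, so it does not settle the class with $\rho<0$. We also have no analogue of the sharp weights in Theorem 3 for graphs with cycles.

## APPENDIX

Whenever (A2) is assumed, we translate so that $\mathbf m=\mathbf 0$. Then $F_j$ has no atom above $u_j$, since an atom at $x>u_j$ would by (2) produce one at every point of $(u_j,x)$. Hence $\bar F_j(w_j(p))=p$ for small $p$. We write $w_j=w_j(p)$ and $P(A)=P(\mathbf X\in A)$.

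**Lemma 1.** *Assume (A1) and (A2), and put $s_j(p)=\log\{w_j(p)/w_j(2p)\}$. As $p\to0$:*

*(a) For fixed $t>1$, $\bar F_j(tw_j)/p$ tends to $t^{-1/\gamma_j}$ if $\gamma_j>0$, and to zero otherwise.*

*(b) The quantity $s_j(p)$ is bounded and equals $p^{-\gamma_j^-+o(1)}$.*

*(c) If $\gamma_j<0$, then $x_j^*<\infty$ and $\log(x_j^*/w_j)=p^{-\gamma_j+o(1)}$.*

**Proof of Lemma 1.** We use the following facts from de Haan and Ferreira (2006, Theorems 1.1.6 and 1.2.1, Lemma 1.2.9 and Corollary 1.2.10).

- If $\gamma_j>0$, then $\bar F_j$ is regularly varying with index $-1/\gamma_j$, and $w_j(p)$ is regularly varying at zero with index $-\gamma_j$.
- If $\gamma_j<0$, then $x_j^*$ is finite and $x_j^*-w_j(p)$ is regularly varying at zero with index $-\gamma_j$.
- If $\gamma_j=0$, then $w_j$ and $\xi_j(w_j)$ are slowly varying in $p$, $\xi_j(w_j)/w_j\to0$, and $w_j(p)-w_j(2p)\sim\xi_j(w_j)\log2$.

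Since $x_j^*>0$, these give (a)–(c). ∎

**Proof of Theorem 1.** We first prove (4). Only the case $\gamma_j<\min(\gamma_k,0)$ needs an argument. Put $t=x_j^*/w_j>1$ and

$$
A=\{w_j<x_j\le x_j^*,\ x_k>w_k\},
$$

so that $P(A)=p\chi_{j,k}(p)$. The sets $t^{-i}A$, for integers $0\le i\le s_k(p)/\log t$, are disjoint because their $j$-th coordinates lie in disjoint intervals. All are contained in $\{x_k>w_k(2p)\}$, which has probability $2p$ and lies in $D$ for small $p$. By (2), each has probability at least $e^{-ds_k(p)}P(A)$. Summing and using Lemma 1 gives

$$
\chi_{j,k}(p)\le2e^{ds_k(p)}\,\frac{\log t}{s_k(p)}=p^{\gamma_k^--\gamma_j+o(1)} .
$$

Next we prove (3), for $\gamma_j<\gamma_k$. If $\gamma_k\le0$, it follows from (4). Otherwise, apply (2) to $A=\{x_j\le w_j,\ x_k>w_k\}$. For all small $p$ and all $t\ge1$,

$$
1-\chi_{j,k}(p)=\frac{P(A)}p\ge\frac{P(tA)}{t^dp}\ge\frac{\bar F_k(tw_k)-\bar F_j(tw_j)}{t^dp}. \tag{A.1}
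$$

Fix $t>1$. If $\gamma_j\le0$, the right side tends to $t^{-b_k}$, and we let $t\downarrow1$. If $\gamma_j>0$, it tends to $t^{-b_k}-t^{-b_j}$. The substitution $y=t^{-b_j}$ shows that the maximum of this limit over $t$ is $1-\psi(b_k/b_j)$. This proves (3).

For the converse, let $S$ be exponential with rate $d$. Let $T$ be independent of $S$, with $P(T>t)=1/t$ for $t\ge1$. Define

$$
X_j=e^{-S}g_j(T),\qquad
g_j(T)=\begin{cases}
T^{\gamma_j},&\gamma_j>0,\\
\log T,&\gamma_j=0,\\
\exp\big(-T^{\gamma_j/(1+\gamma_j)}\big),&-1<\gamma_j<0.
\end{cases} \tag{A.2}
$$

For every Borel set $A$ and $t\ge1$,

$$
P(tA)=t^d\int_{\log t}^\infty de^{-ds}P\{e^{-s}\mathbf g(T)\in A\}\,ds\le t^dP(A),
$$

so (A2) holds. Each $g_j$ is increasing. Conditioning on $S$ therefore gives

$$
\chi_{j,k}(p)=\int_0^\infty\min\{\pi_j(s),\pi_k(s)\}\,ds,\qquad
\pi_j(s)=\frac{de^{-ds}}p\,P\{g_j(T)>w_je^s\},
$$

where each $\pi_j$ is a nonincreasing probability density. There are three cases.

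- If $\gamma_j>0$, then $\bar F_j(x)=(d/b_j)x^{-1/\gamma_j}$ for $x\ge1$, and $\pi_j(s)=b_je^{-b_js}$ for small $p$. Put $h_j=1$.
- If $\gamma_j=0$, then $\bar F_j(x)=\int_0^\infty de^{-ds}\exp(-xe^s)\,ds\sim de^{-x}/x$ as $x\to\infty$. Put $h_j=1/w_j$. Then $h_j\pi_j(h_j)\to e^{-1}$.
- If $\gamma_j<0$, put $\kappa=-1/\gamma_j$. Then $P\{g_j(T)>e^{-y}\}=y^{\kappa-1}$ for $0<y\le1$, and $\bar F_j(e^{-y})\sim(d/\kappa)y^\kappa$ as $y\to0$. Put $h_j=-(\log w_j)/2$. Then $h_j\pi_j(h_j)\to\kappa2^{-\kappa}$.

In each case (A1) holds, $h_j=p^{-\gamma_j^-+o(1)}$, and $\pi_j\ge c/h_j$ on $(0,h_j)$ for a constant $c>0$ and all small $p$. Hence

$$
\chi_{j,k}(p)\ge c\,\frac{\min(h_j,h_k)}{\max(h_j,h_k)},
$$

which gives equality in (4).

For distinct positive shapes, the two exponential densities cross once, so

$$
\chi_{j,k}(p)=1-\max_{s>0}|e^{-b_js}-e^{-b_ks}|=\Psi(\gamma_j,\gamma_k).
$$

For equal shapes, $X_j=X_k$. In the remaining cases $\chi_{j,k}=0$ by (3).

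Finally, let $J=d=2$ and $0<\gamma_1<\gamma_2$. The pair $(e^{-S},T)$ has density $2ut^{-2}$, and the map $(u,t)\mapsto(ut^{\gamma_1},ut^{\gamma_2})$ has Jacobian $(\gamma_2-\gamma_1)ut^{\gamma_1+\gamma_2-1}$. This gives (5). ∎

**Proof of Theorem 2.** Put $\boldsymbol\alpha=(1/\gamma_1,\ldots,1/\gamma_J)$. By homogeneity, $\mathbf b\in\mathcal C(\Lambda)$ is equivalent to

$$
\Lambda(t^{\boldsymbol\alpha}A)\le t^d\Lambda(A)\quad\text{for all }t\ge1\text{ and all Borel }A. \tag{A.3}
$$

Suppose that the distribution exists. Let $\mathbf Y_p(\mathbf x)$ have coordinates $\{(x_j)_+/w_j(p)\}^{\alpha_j}$. We have $w_j(p/y)/w_j(p)\to y^{\gamma_j}$, and the right side of (1) is continuous. Thus

$$
p^{-1}P\{\mathbf Y_p(\mathbf X)\notin[\mathbf 0,\mathbf y]\}\to\Lambda([\mathbf 0,\mathbf y]^c).
$$

Convergence on these sets implies vague convergence (Resnick 2007, Lemma 6.1). That is, $p^{-1}Ef(\mathbf Y_p(\mathbf X))\to\int f\,d\Lambda$ for every continuous $f\ge0$ with compact support in $[0,\infty)^J\setminus\{\mathbf 0\}$.

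Since $w_j(p)\to\infty$, the function $f\circ\mathbf Y_p$ vanishes outside $D$ for small $p$. Then (2) gives

$$
Ef\{t^{-\boldsymbol\alpha}\mathbf Y_p(\mathbf X)\}=Ef\{\mathbf Y_p(\mathbf X/t)\}\le t^dEf\{\mathbf Y_p(\mathbf X)\}.
$$

Dividing by $p$ and passing to the limit yields $\int f(t^{-\boldsymbol\alpha}\mathbf y)\,d\Lambda\le t^d\int f\,d\Lambda$ for all such $f$. This proves (A.3).

Conversely, assume (A.3). Put $\theta=\Lambda([\mathbf 0,\mathbf 1]^c)$, and let

$$
\mathbf Y\sim\theta^{-1}\Lambda(\,\cdot\,\cap[\mathbf 0,\mathbf 1]^c). \tag{A.4}
$$

Set $X_j=Y_j^{\gamma_j}$. Then $\bar F_j(x)=x^{-\alpha_j}/\theta$ for $x\ge1$, which gives (A1), and homogeneity gives (1). Take $\mathbf m=\mathbf 0$ and $\mathbf u=\mathbf 1$. For $A\subset D$, let $B=\{\mathbf y:(y_j^{\gamma_j})_j\in A\}$. Then

$$
P(tA)=\theta^{-1}\Lambda(t^{\boldsymbol\alpha}B)\le t^d\theta^{-1}\Lambda(B)=t^dP(A),
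$$

which is (A2). ∎

**Proof of Theorem 3.** For an edge $e=(j\to k)$, write $\Delta_e=b_k-b_j$ and $v_e=v_{j,k}$. Every cluster except the root is the head of exactly one edge, and $\max(b_j,b_k)=b_k+(-\Delta_e)_+$. Hence (7) is equivalent to

$$
\sum_{e\in E}\{v_e|\Delta_e|+(-\Delta_e)_+\}\le b_1. \tag{A.5}
$$

For $s\ge0$, define

$$
M_e(s)=\inf\{M:\ \Phi_e(A+s\Delta_e)\le \exp(M)\,\Phi_e(A)\text{ for all Borel }A\}\in[0,\infty].
$$

This function is subadditive. In the coordinates of (6), multiplication by $t^{\mathbf b}$ is translation by $s(b_1,(\Delta_e)_e)$, where $s=\log t$. It follows that

$$
\mathbf b\in\mathcal C(\Lambda)\iff\sum_{e\in E}M_e(s)\le sb_1\quad\text{for all }s>0. \tag{A.6}
$$

Indeed, necessity follows by testing on product sets, and sufficiency by multiplying the inequalities between the factor measures.

*Necessity of (7).* By Theorem 2 and (A.6), $M_e(s)\le sb_1$. For fixed $s_0>0$, subadditivity gives $M_e(s_0)\le\lfloor s_0/s\rfloor M_e(s)+sb_1$. Therefore

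$$
\lim_{s\downarrow0}\frac{M_e(s)}s=\sup_{s>0}\frac{M_e(s)}s=:L_e,
\qquad\text{and}\qquad \sum_{e\in E}L_e\le b_1 .
$$

It remains to show that $L_e\ge v_e|\Delta_e|+(-\Delta_e)_+$. We may assume $\Delta_e\ne0$. Because every increment has exponential moment one, the margin $\Lambda_e$ of $\Lambda$ on the edge $e$ is $\exp(-z_j)\,dz_j\otimes\Phi_e$. Take any $L>\max\{L_e,(-\Delta_e)_+\}$. By (A.6) for a single edge, $(L,L+\Delta_e)\in\mathcal C(\Lambda_e)$.

Rescale this vector so that both coordinates exceed $d$. Theorem 2 supplies a corresponding distribution, to which (3) applies. Since $\psi$ is strictly increasing, we obtain

$$
\frac{v_e}{1+v_e}\le\frac{\min(L,L+\Delta_e)}{\max(L,L+\Delta_e)},
\qquad\text{that is,}\qquad L\ge v_e|\Delta_e|+(-\Delta_e)_+ .
$$

Let $L$ decrease to $\max\{L_e,(-\Delta_e)_+\}$. Since $v_e|\Delta_e|>0$, this maximum must be $L_e$, and the required inequality follows. Summation gives (A.5).

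*Sufficiency of (7).* Let $Z$ be standard exponential, write $v=v_e$, and let $\Phi_e$ be the distribution of

$$
W=\begin{cases}
\log(1+1/v)-Z/v,&\Delta_e\ge0,\\
-\log(1+1/v)+Z/(1+v),&\Delta_e<0.
\end{cases}
$$

In both cases $E\exp(W)=1$, and the edge coefficient is

$$
E\min\{1,\exp(W)\}=1-\frac{v^v}{(1+v)^{1+v}}=\psi\Big(\frac v{1+v}\Big),
$$

as prescribed. The exponential form of the density gives $M_e(s)=s\{v_e|\Delta_e|+(-\Delta_e)_+\}$. Now (A.5), (A.6) and Theorem 2 give the distribution.

Finally, directing the edges away from a cluster that minimizes $b_j$ shows that $\sum_E\max(b_j,b_k)\ge\sum_jb_j-\min_jb_j$. Hence (7) implies (8). ∎

**Proof of Theorem 4.** Put $p=n_0/n$. Let $N_j$ count the exceedances of $w_j(p)$, and let $N_{j,k}$ count the joint exceedances. Their means are $n_0$ and $n_0\chi_{j,k}(p)$, and their variances are at most $n_0$. In each cluster, the set of exceedances and the set of the $n_0$ largest observations are nested. Thus

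$$
|n_0\hat\chi_{j,k}-N_{j,k}|\le|N_j-n_0|+|N_k-n_0|,
$$

and $\hat\chi_{j,k}-\chi_{j,k}(p)\to0$ in probability. Part (i) follows from (3).

The function $-\log(d+1/\gamma)$ has derivative $1/\{\gamma(1+d\gamma)\}$, so it is increasing and concave for $\gamma>0$. Under (A3), distinct shapes therefore satisfy $\Psi(\gamma_j,\gamma_k)\le c_\delta$. This proves (ii).

For (iii), take (A.2) with $(\gamma_1,\gamma_2)=(\gamma^*-\delta,\gamma^*)$. Then $\hat\chi_{1,2}\to c_\delta$ in probability. The vector

$$
\mathbf X'=(X_1^{\gamma_2/\gamma_1},X_2)=T^{\gamma_2}\big(e^{-S\gamma_2/\gamma_1},e^{-S}\big)
$$

has the same copula, and both its shapes equal $\gamma^*$. The last factor lies in $[0,1]^2$ and is independent of $T$. For $A\subset\{\max(x_1,x_2)>1\}$ and $t\ge1$, conditioning on $S$ gives

$$
P(\mathbf X'\in tA)=t^{-1/\gamma_2}P(\mathbf X'\in A).
$$

Hence $\mathbf X'$ satisfies (A2). ∎

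**Proof of Theorem 5.** Part (i) follows from Theorems 1 and 2. For (ii), we may assume by symmetry that $(1,1+\varepsilon)\in\mathcal C(\Lambda)$ for some $\varepsilon>0$.

*Step 1: a family of distributions.* Fix $\alpha>0$ and put $\varepsilon_i=2^{-i}\varepsilon\alpha$ for $i\ge1$. For a probability vector $\mathbf c=(c_1,c_2,\ldots)$ with $c_1,c_2>0$, define

$$
K(s)=\sum_ic_ie^{-\varepsilon_is},\qquad h(s)=\alpha s-\log K(s),\qquad s\in\mathbb R .
$$

The function $h$ is concave, $h(0)=0$, and $\alpha\le h'\le(1+\varepsilon)\alpha$. With $\mathbf Y$ as in (A.4), let $P_{\mathbf c}$ be the distribution of

$$
X_1=Y_1^{1/\alpha},\qquad X_2=\exp\{h^{-1}(\log Y_2)\},
$$

where $X_2=0$ if $Y_2=0$. These distributions share a copula, the first margin and the exponent measure $\Lambda$. Moreover, $\gamma_1=1/\alpha$ and $\bar F_2(x)=\theta^{-1}x^{-\alpha}K(\log x)$ for $x\ge1$.

If $\mathbf c$ has finite support with largest index $i$, then $\gamma_2=1/(\alpha+\varepsilon_i)\ne\gamma_1$. The tail is a finite sum of at least two powers, so it is second-order regularly varying with $\rho<0$.

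If $\mathbf c$ has infinite support, each fixed term of $K(s)$ or $K'(s)$ becomes negligible as $s\to\infty$. Hence $K'(s)/K(s)\to0$, and $K'(s+a)/K'(s)\to1$ locally uniformly in $a$. The first relation gives $\gamma_2=\gamma_1$. The second gives $\{K(s+a)-K(s)\}/K'(s)\to a$, which is second-order regular variation with $\rho=0$.

*Step 2: condition (A2).* By homogeneity, the part of $\Lambda$ on $(0,\infty)^2$ equals $e^{-z_1}dz_1\otimes\Phi$ in the coordinates $(z_1,z_2-z_1)$, for a finite measure $\Phi$. The assumption on $\mathcal C(\Lambda)$ gives $\Phi(A+a)\le e^{a/\varepsilon}\Phi(A)$ for $a\ge0$. Thus the locally finite measure $\nu(dx)=e^{-x/\varepsilon}\Phi(dx)$ satisfies $\nu(A+a)\le\nu(A)$. Its cumulative function is concave, so $\nu$ has a nonincreasing density. Consequently, $\Phi$ has a density $\phi$ that is continuous outside a countable set and satisfies

$$
\phi(x+a)\le e^{a/\varepsilon}\phi(x),\qquad x\in\mathbb R,\ a\ge0 .
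$$

In the coordinates $s_j=\log x_j$, the part of $P_{\mathbf c}$ off the axes has density

$$
\theta^{-1}\alpha\,h'(s_2)\,e^{-\alpha s_1}\,\phi\{h(s_2)-\alpha s_1\},\qquad\max(s_1,s_2)>0. \tag{A.7}
$$

Add $a\ge0$ to both coordinates. The factor $h'$ does not increase, and the exponential is multiplied by $e^{-\alpha a}$. The argument of $\phi$ increases by an amount in $[0,\varepsilon\alpha a]$, so $\phi$ grows by at most the factor $e^{\alpha a}$. Hence (A.7) does not increase. On the two axes, the densities are constant multiples of $e^{-\alpha s_1}$ and $h'(s_2)e^{-h(s_2)}$, which are also nonincreasing. Therefore (A2) holds with $\mathbf m=\mathbf 0$ and $\mathbf u=\mathbf 1$.

If $\mathbf c$ converges in $\ell_1$, then $h$ and $h'$ converge pointwise, and these densities converge almost everywhere. By Scheffé's lemma, $\mathbf c\mapsto P_{\mathbf c}$ is continuous in total variation.

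*Step 3: no consistent rule.* We finish with a classical diagonal argument; compare Dembo and Peres (1994). Suppose that a rule is consistent at every $P_{\mathbf c}$. Let $R_n(\mathbf c)$ be the probability that it declares equal shapes from $n$ observations. By Step 2, each $R_n$ is continuous.

Start from $\mathbf c^{(2)}=(1/2,1/2,0,\ldots)$, with $n_1=r_1=1$. Suppose that $\mathbf c^{(l)}$ has support $\{1,\ldots,l\}$. Its shapes differ, so there is $n_l>n_{l-1}$ with $R_{n_l}(\mathbf c^{(l)})<1/4$. Choose

$$
0<r_l<\min\{r_{l-1}/2,\ c_1^{(l)},\ldots,c_l^{(l)}\}
$$

such that $R_{n_l}(\mathbf c)<1/2$ whenever $\|\mathbf c-\mathbf c^{(l)}\|_1\le r_l$. Then choose $\mathbf c^{(l+1)}$ with support $\{1,\ldots,l+1\}$ within distance $r_l/2$ of $\mathbf c^{(l)}$.

The sequence converges to a probability vector $\mathbf c$ with $\|\mathbf c-\mathbf c^{(l)}\|_1\le r_l$ for every $l$. All coordinates of $\mathbf c$ are positive, so $P_{\mathbf c}$ has equal shapes. Yet $R_{n_l}(\mathbf c)<1/2$ for every $l\ge2$, which contradicts consistency. ∎

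## References

Balkema, A. A., Embrechts, P. and Nolde, N. (2010). Meta densities and the shape of their sample clouds. *Journal of Multivariate Analysis* 101, 1738–1754.

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. *Advances in Applied Probability* 42, 411–432.

Cuculescu, I. and Theodorescu, R. (2002). Extreme value attractors for star unimodal copulas. *Comptes Rendus Mathématique* 334, 689–692.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli* 30, 1287–1312.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22, 106–117.

Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space–time trend in extreme events. *Annals of Statistics* 50, 30–52.

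Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes. *Journal of the Royal Statistical Society B* 82, 871–932.

Hosking, J. R. M. and Wallis, J. R. (1997). *Regional Frequency Analysis.* Cambridge University Press.

Hult, H. and Lindskog, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. *Advances in Applied Probability* 34, 587–608.

Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability* 13, 597–603.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statistics and Probability Letters* 7, 283–286.

Jurek, Z. J. and Mason, J. D. (1993). *Operator-Limit Distributions in Probability Theory.* Wiley.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

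Resnick, S. I. (2007). *Heavy-Tail Phenomena.* Springer.

Segers, J. (2020). One- versus multi-component regular variation and extremes of Markov trees. *Advances in Applied Probability* 52, 855–878.

Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291. Theorem numbers and numerical settings refer to the February 2026 version.
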